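\documentclass[11pt,reqno,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{corollary*}{Corollary}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\sine}{\mathbb{S}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\myo}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\var}{Var}

\begin{document}

\title[How Many Sine Kernels?]{Characteristic Polynomials \\ of Sample Covariance Matrices: \\ How Many Sine Kernels?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ be an $n\times m$ matrix, $m/n\to\gamma\in(0,1]$, with independent centered entries of variance one (real, or complex with $\ee X_{ij}^2=0$) whose fourth moments are finite but otherwise arbitrary. We study the normalized second-order correlation function of the characteristic polynomial of $X^*X$ on the bulk scale, at a point $\xi>0$, $\xi\ne1-\gamma$. Every subsequential limit is a finite mixture of sine kernels and factorized terms. We show that $J$ different sine kernels can appear in one limit if and only if
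$$\xi^2-\tfrac{2(1+\gamma)}{2J-1}\,\xi+(1-\gamma)^2<0 .$$
Such points exist precisely when $J(1-\gamma)<1$. For $\gamma\le\frac12$ every limit consists of a single term, whereas for $\gamma>\frac12$ there are counterexamples, with fourth moments of the smallest possible order $n^2$. We also find the necessary and sufficient condition for convergence to the sine kernel with the Mar\v{c}enko-Pastur scaling.
\end{abstract}

\maketitle

\section{Introduction}

Averaged products of characteristic polynomials are a popular test case for universality, since they can be computed under very weak hypotheses. In this note we determine how weak these hypotheses may be, in the bulk of the spectrum, for the second-order correlation function
\begin{equation}
f(x,y):=\ee\big(\det(X^*X-x)\det(X^*X-y)\big).
\end{equation}
Here $X=(X_{ij})$ is a random $n\times m$ matrix of one of the following two kinds.

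\medskip
\textbf{The Complex Setting.} The entries are independent complex random variables with $\ee X_{ij}=\ee X_{ij}^2=0$, $\ee|X_{ij}|^2=1$ and $\ee|X_{ij}|^4<\infty$. We put $\theta:=1$ and $\sine(u):=(\sin u)/u$.

\medskip
\textbf{The Real Setting.} The entries are independent real random variables with $\ee X_{ij}=0$, $\ee X_{ij}^2=1$ and $\ee X_{ij}^4<\infty$. We put $\theta:=2$ and $\sine(u):=3(\sin u-u\cos u)/u^3$.

\medskip
The law of $X_{ij}$ may depend on $i$, $j$ and the dimension, and no uniform bound on the fourth moments is assumed. In both settings we call $\sine(\omega(\mu-\nu))$ the \emph{sine kernel of frequency} $\omega$.

Throughout, $n=N\to\infty$, $1\le m=m_N\le N$, $m/N\to\gamma\in(0,1]$ and $\alpha:=n-m$. We fix a point
\begin{equation}\label{xi}
\xi>0,\qquad \xi\neq1-\gamma ,
\end{equation}
put $x_0:=N\xi$ and $w(x):=x^{\alpha/2}e^{-x/2}$, and consider, for $\mu,\nu\in\mathbb R$ and large $N$,
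\begin{equation}
R_N(\mu,\nu):=\frac{w(x_0+\mu)\,w(x_0+\nu)\,f(x_0+\mu,x_0+\nu)}{w(x_0)^2\,f(x_0,x_0)} .
\end{equation}
(The point $1-\gamma$ is left out because one of the terms in our expansion of the denominator can vanish there.) For $J\ge1$ let
\begin{equation}
h_J(\xi):=\frac{1+\gamma}{2}-(2J-1)\,\frac{\xi^2+(1-\gamma)^2}{4\xi}.
\end{equation}
The set $\{h_1>0\}$ is the interior of the support of the Mar\v{c}enko-Pastur density $g$, and on this set $\omega_*:=(h_1(\xi)/\xi)^{1/2}=\pi\gamma g(\xi)$.

Following the approach of \textsc{G\"otze} and \textsc{K\"osters} \cite{GK} to Wigner matrices, \textsc{K\"osters} \cite{Ko1,Ko2} obtained the asymptotics of $f$ for i.i.d.\ entries with a fixed law. His Theorems 1.1 and 1.2 in \cite{Ko2} give
\begin{equation}\label{classical}
R_N(\mu,\nu)\to\sine(\omega_*(\mu-\nu))\qquad(\mu,\nu\in\mathbb R)
\end{equation}
in the bulk, for every $\gamma$ and every value of the fourth moment. \textsc{Shcherbina} \cite{Sh} treated correlation functions of any even order for complex i.i.d.\ entries with a symmetric law and more moments. The work closest to ours concerns sparse matrices with identically distributed entries, where the fourth moment grows with the dimension. For sparse Hermitian matrices, \textsc{Afanasiev} \cite{Af} showed that the second-order correlation function either tends to one sine kernel, possibly of reduced frequency, or factorizes. A non-Hermitian counterpart was studied by \textsc{Afanasiev} and \textsc{Shcherbina} \cite{AS}.

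These results suggest that large fourth moments can lower the frequency of the sine kernel but cannot change its shape. We will see that this is true for $\gamma\le\frac12$ and false for $\gamma>\frac12$, and that further transitions take place at $\gamma=\frac23,\frac34,\dots$. All of the following results hold in both settings, under the assumption \eqref{xi}.

\begin{theorem}\label{upper}
Every subsequence of $(R_N)$ has a pointwise convergent subsequence. Each limit is of the form
\begin{equation}\label{mixture}
R(\mu,\nu)=\sum_{i=1}^{J}c_i\,\sine(\omega_i(\mu-\nu))+\sum_{i=1}^{J'}c_i'\,e^{\kappa_i(\mu+\nu)}
\end{equation}
with $0\le J,J'<\infty$, positive weights of sum one, $0<\omega_1<\dots<\omega_J$ and distinct $\kappa_i\in\mathbb R$. If $J\ge1$, then
\begin{equation}\label{necessary}
2(\omega_1^2+\dots+\omega_J^2)-\omega_J^2\le h_J(\xi)/\xi .
\end{equation}
\end{theorem}

The representation \eqref{mixture} is unique. Indeed, $\sine$ is the Fourier transform of a multiple of $(1-u^2)^{\theta-1}\mathbf 1_{|u|<1}$, so the $c_i$ and $\omega_i$ can be read off from $R(\mu,-\mu)$, and the remaining parameters from $R(\mu,\mu)$.

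\begin{theorem}\label{example}
Let $J\ge1$, let $c_1,\dots,c_J>0$ have sum one, and let $0<\omega_1<\dots<\omega_J$ satisfy
\begin{equation}\label{sufficient}
2(\omega_1^2+\dots+\omega_J^2)-\omega_1^2\le h_J(\xi)/\xi .
\end{equation}
Then the laws of the entries can be chosen such that
$$R_N(\mu,\nu)\to\sum_{i=1}^Jc_i\,\sine(\omega_i(\mu-\nu))\qquad(\mu,\nu\in\mathbb R).$$
In this example $X_{ij}$ is standard Gaussian for $i\ne j$, $\max_i\ee|X_{ii}|^4=\myo(N^2)$, and $X$ is within total variation distance $e^{-N}$ of a standard Gaussian matrix.
\end{theorem}

Taking small frequencies in Theorem \ref{example}, we obtain the exact number of sine kernels that can coexist.

\begin{corollary*}
A limit containing exactly $J\ge1$ sine kernels is possible at $\xi$ if and only if $h_J(\xi)>0$, that is, if and only if
\begin{equation}\label{intervals}
\xi^2-\frac{2(1+\gamma)}{2J-1}\,\xi+(1-\gamma)^2<0 .
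\end{equation}
There is such a point $\xi$ if and only if $J(1-\gamma)<1$.
\end{corollary*}

Thus the Mar\v{c}enko-Pastur bulk is the first member of a nested family of intervals. For $\gamma<1$ the family is finite, and for $\gamma=1$ it consists of the intervals $(0,4/(2J-1))$. The next result shows that, for $J\ge2$, neither the range of $\gamma$ nor the order $N^2$ in the examples can be improved.

\begin{theorem}\label{pure}
Suppose that $\gamma\le\frac12$, or that $\max_{i,j}\ee|X_{ij}|^4=o(N^2)$. Then $J+J'=1$ in every limit \eqref{mixture}.
\end{theorem}

Finally, we identify the exact range of validity of \eqref{classical}. Let
$$D_N:=\min_{\mathcal I,\mathcal J}\Big(|\mathcal I|+|\mathcal J|+\frac1{N^2}\sum_{i\notin\mathcal I,\,j\notin\mathcal J}\ee|X_{ij}|^4\Big),$$
where $\mathcal I$ ranges over the sets of rows and $\mathcal J$ over the sets of columns.

\begin{theorem}\label{iff}
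Let $h_1(\xi)>0$. Then \eqref{classical} holds if and only if $D_N=o(N)$. For entries with a common fourth moment, this means that $\ee|X_{11}|^4=o(N)$.
\end{theorem}

The mixtures in Theorem \ref{example} are produced by rare events. The eigenvalue statistics of these matrices are asymptotically those of the Gaussian ensemble, so here the correlations of the characteristic polynomial do not reflect those of the eigenvalues. We make no claims about the edge scaling or about correlation functions of higher order.

Section 2 proves the four theorems. It relies on three lemmas about Stieltjes transforms, given in Section 3, and on asymptotics for Laguerre functions, derived in Section 4.

\section{The Proofs of Theorems \ref{upper}--\ref{iff}}

We begin with an exact formula. Identify the positions $(i,j)$ with the edges of the complete bipartite graph on the rows and the columns, and give them the weights
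$$v_{ij}:=\ee|X_{ij}|^4-1\ge0 .$$
Let $M_k$ be the sum of $\prod_{e\in\MM}v_e$ over all matchings $\MM$ with $k$ edges. Let
$$\phi_j(x):=(-1)^j\big(j!/(j+\alpha)!\big)^{1/2}L_j^{(\alpha)}(x)\,w(x)$$
be the orthonormal Laguerre functions, and define $d_r$ and $K_\ell$ by
$$\sum_{r\ge0}d_rz^r=\Big(\frac{e^{-z}}{1-z}\Big)^{\theta},\qquad K_\ell(x,y):=\sum_{j=0}^{\ell}d_{\ell-j}\,\phi_j(x)\phi_j(y).$$
For $\theta=1$ we have $d_r=\sum_{i\le r}(-1)^i/i!$, and for $\theta=2$ we have the convolution square of this sequence. Hence
\begin{equation}\label{dr}
d_0=1,\qquad d_1=0,\qquad d_r\asymp(r+1)^{\theta-1}\quad(r\ne1).
\end{equation}

\begin{proposition}\label{expansion}
For $x,y>0$,
\begin{equation}\label{exact}
w(x)w(y)f(x,y)=\sum_{\ell=0}^m M_{m-\ell}\;\ell!\,(\ell+\alpha)!\;K_\ell(x,y).
\end{equation}
\end{proposition}

The cycle expansion used in the proof is standard; see \cite{GG} for the first moment and \cite{BLP} for second moments with identically distributed entries.

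\begin{proof}
Write $\det(x-X^*X)=\det\left(\begin{smallmatrix}I_n&X\\X^*&xI_m\end{smallmatrix}\right)$ and expand both determinants in $f$ over permutations. A contributing permutation consists of fixed points, transpositions along edges, and cycles of the graph of length at least four. Consider a pair of permutations whose term has non-zero expectation. As the entries are independent and centered, every edge of a long cycle of one permutation is also used by the other. So the two permutations have the same long cycles up to orientation, and these cycles contribute only second moments. Any other edge in use is a transposition of one or of both permutations, and contributes $-1$ or $1+v_{ij}$, respectively.

Multiplying out the factors $1+v_{ij}$, we obtain a polynomial in $(v_{ij})$ whose monomials are indexed by matchings. The coefficient of a matching with $k$ edges is found by deleting its $k$ common transpositions. It is therefore equal to $f^0(n-k,m-k;x,y)$, the correlation function of an $(n-k)\times(m-k)$ matrix with all $v_{ij}=0$.

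We may compute $f^0$ from i.i.d.\ entries which are uniform on $(\pm1\pm i)/\sqrt2$ or on $\pm1$. For these, Proposition 2.1 of \cite{Ko2} (proved in \cite[Propositions 2.2 and 2.3]{Ko1}) applies with $b^*=-\theta$ and states that, for $|z|<1$,
$$\sum_{\ell\ge0}\frac{f^0(\ell+\alpha,\ell;x,y)}{\ell!\,(\ell+\alpha)!}z^\ell=\Big(\frac{e^{-z}}{1-z}\Big)^{\theta}\cdot\frac{\exp\big(-\frac{(x+y)z}{1-z}\big)\,I_\alpha\big(\frac{2\sqrt{xyz}}{1-z}\big)}{(1-z)\,(xyz)^{\alpha/2}} .$$
By the Hardy-Hille formula \cite[Theorem 5.1]{Sz}, the last fraction, multiplied by $w(x)w(y)$, is $\sum_j\phi_j(x)\phi_j(y)z^j$.
\end{proof}

To describe the individual terms of \eqref{exact}, put
$$a:=1-\gamma,\qquad t_\xi:=\frac{(\xi-a)^2}{4\xi}>0,$$
and note that
\begin{equation}\label{hJ}
h_J(\xi)=\gamma-(J-1)a-(2J-1)t_\xi .
\end{equation}
For $t>t_\xi$ let
$$\omega(t):=\sqrt{(t-t_\xi)/\xi},\qquad\psi(t):=t(t+a),\qquad\KK_t(\mu,\nu):=\sine(\omega(t)(\mu-\nu)).$$
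For $0\le t\le t_\xi$ let $r(t):=\sqrt{\xi(t_\xi-t)}$, $A(t):=|\frac12(\xi-a)-t|$ and
$$\kappa(t):=\sgn(a-\xi)\,\frac{r(t)}{\xi},\qquad\psi(t):=(A(t)+r(t))^2,\qquad\KK_t(\mu,\nu):=e^{\kappa(t)(\mu+\nu)}.$$
On $[0,t_\xi]$ the number $\frac12(\xi-a)-t$ has the sign of $\xi-a$, and $A^2-r^2=t(t+a)$. Thus $\psi$ is positive, and $\psi$ and $\KK_t$ are continuous in $t\ge0$. Moreover, on $[0,t_\xi]$ we have $t(t+a)/\psi(t)=(A-r)/(A+r)$, and $r/A$ is decreasing. Hence
\begin{equation}\label{monotone}
\frac{t(t+a)}{\psi(t)}\ \text{ is non-decreasing, $<1$ for $t<t_\xi$, and $=1$ for $t\ge t_\xi$.}
\end{equation}

\begin{proposition}\label{terms}
For large $N$, the numbers
$$W_\ell:=N^{-2\ell}\,\ell!\,(\ell+\alpha)!\,K_\ell(x_0,x_0),\qquad0\le\ell\le N,$$
are positive. Uniformly in these $\ell$, for fixed $\mu,\nu$,
\begin{gather}
\frac{K_\ell(x_0+\mu,x_0+\nu)}{K_\ell(x_0,x_0)}=\KK_{\ell/N}(\mu,\nu)+o(1),\label{shape}\\
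\frac1N\log\frac{W_\ell}{W_0}=V(\ell/N)+o(1),\qquad V(t):=\int_0^t\log\psi(u)\,du.\label{size}
\end{gather}
\end{proposition}

This is proved in Section 4. Let $\pi_N$ be the probability measure on $[0,1]$ which gives the point $\ell/N$, $0\le\ell\le m$, a mass proportional to $N^{2\ell}M_{m-\ell}W_\ell$. By \eqref{exact} and \eqref{shape},
\begin{equation}\label{mix}
R_N(\mu,\nu)=\int\KK_t(\mu,\nu)\,\pi_N(dt)+o(1).
\end{equation}

The theorem of \textsc{Heilmann} and \textsc{Lieb} \cite{HL} says that, for non-negative edge weights, all zeros of $\sum_kM_kz^k$ are real and negative. So there are $\lambda_1,\dots,\lambda_m\ge0$ with
\begin{equation}\label{HL}
\Xi(s):=\sum_kM_k\,(N^2s)^{-k}=\prod_{l=1}^m(1+\lambda_l/s)\qquad(s>0).
\end{equation}
Let $\rho_N:=\frac1N\sum_l\delta_{\lambda_l}$, regarded as a measure on the compact space $[0,\infty]$. For a measure $\rho$ of mass $\gamma$ on $[0,\infty]$, and for $s>0$ and $t\ge0$, put
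\begin{gather}
T(s):=\int\frac{s}{s+\lambda}\,\rho(d\lambda),\qquad\Lambda(s):=\int\log\frac{s+\lambda}{1+\lambda}\,\rho(d\lambda),\label{transform}\\
\Phi(t):=V(t)+\inf_{s>0}\big(\Lambda(s)-t\log s\big).\label{Phi}
\end{gather}
Both integrands are continuous on $[0,\infty]$, with value $0$ at $\infty$. We have $s\Lambda'(s)=T(s)$, and $T$ determines $\rho$. The function $T$ is either constant, or it satisfies $T'>0$ and $0<T<\gamma$.

\begin{proposition}\label{ldp}
Suppose that $\rho_N\to\rho$ weakly along a subsequence. Along it, $(\pi_N)$ satisfies a large deviation principle with speed $N$ and rate function $\max\Phi-\Phi$. In particular, its weak limits are carried by the maximizers of $\Phi$. Every maximizer solves
\begin{equation}\label{fixed}
T(\psi(t))=t .
\end{equation}
If $T$ is not constant, then $\Phi$ is differentiable on the open interval $T((0,\infty))$, where $\Phi'(t)$ has the sign of $T(\psi(t))-t$.
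\end{proposition}

\begin{proof}
Let $Y$ be a sum of independent Bernoulli variables with means $1/(1+\lambda_l)$. By \eqref{HL}, $\pp(Y=\ell)$ is proportional to $N^{2\ell}M_{m-\ell}$. Also $\frac1N\log\ee s^Y\to\Lambda(s)$, and $\Lambda$ is finite and differentiable. By the G\"artner-Ellis theorem \cite[Theorem 2.3.6]{DZ}, $Y/N$ satisfies a large deviation principle with the convex, lower semicontinuous rate function $V-\Phi$. The measure $\pi_N$ is the law of $Y/N$ reweighted by $W_Y$. So the first claim follows from \eqref{size} and Varadhan's lemma \cite[Section 4.3]{DZ}.

If $T\equiv t_0$, then $\Phi=-\infty$ except at $t_0$, which solves \eqref{fixed}. Otherwise let $(t_-,t_+)$ be the range of $T$. Then $\Phi=-\infty$ outside $[t_-,t_+]$, the values $\Phi(t_\pm)$ are the limits from inside, and
$$\Phi'(t)=\log\psi(t)-\log T^{-1}(t)\qquad(t_-<t<t_+).$$
This derivative tends to $+\infty$ at $t_-$ and to $-\infty$ at $t_+$. Hence all maximizers are interior critical points.
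\end{proof}

The measure $\pi_N$ thus describes a monomer-dimer system with a mean-field interaction $V$, and each of its phases contributes one term to \eqref{mixture}. That such an interaction can make two phases coexist was shown, for a different model on the complete graph, by \textsc{Alberici}, \textsc{Contucci} and \textsc{Mingione} \cite{ACM}. Our task is to maximize the number of phases over all edge weights. By \eqref{fixed}, this is an interpolation problem for $T$, and Lemmas \ref{quadrature} and \ref{blaschke} solve it exactly.

\begin{proof}[Proof of Theorem \ref{upper}]
Pass to a subsequence along which $\rho_N\to\rho$ and $\pi_N\to\pi$. By \eqref{mix}, $R_N\to\int\KK_t\,\pi(dt)$, and $\pi$ is carried by the maximizers of $\Phi$.

Let $\tau_1<\dots<\tau_J$ be any $J\ge1$ maximizers larger than $t_\xi$. By Proposition \ref{ldp} and Rolle's theorem, the equation $T(t(t+a))=t$ holds at each $\tau_i$ and at some point of each interval $(\tau_i,\tau_{i+1})$. Lemma \ref{quadrature}, applied to these $2J-1$ points, gives
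\begin{equation}\label{count}
\gamma\ge(J-1)a+2(\tau_1+\dots+\tau_J)-\tau_J .
\end{equation}
In particular $(2J-1)t_\xi<\gamma$, so there are only finitely many maximizers larger than $t_\xi$.

There are also only finitely many in $[0,t_\xi]$. This is clear if $T$ is constant. Otherwise use $r\in[0,r(0)]$ as a parameter. Both $t$ and $\psi(t)>0$ are polynomials in $r$, so $T(\psi(t))-t$ is real analytic near this interval. Its derivative at $r=0$ is $2A(t_\xi)\,T'(\psi(t_\xi))>0$. Hence it has finitely many zeros there.

This proves \eqref{mixture}. Applying \eqref{count} to the atoms $\tau_i=t_\xi+\xi\omega_i^2$ of $\pi$ and using \eqref{hJ}, we obtain \eqref{necessary}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{example}]
Put $\tau_i:=t_\xi+\xi\omega_i^2$ and $\mathcal C:=\prod_{i=1}^{J-1}[\tau_i,\tau_{i+1}]$, a single point if $J=1$. By \eqref{sufficient} and \eqref{hJ},
$$(J-1)a+\sum_{i=1}^J\tau_i+\sum_{i=1}^{J-1}\sigma_i\le\gamma\qquad\text{for all }\sigma\in\mathcal C .$$
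So Lemma \ref{blaschke} provides measures $\rho_\sigma$ of mass $\gamma$ on a fixed bounded interval, weakly continuous in $\sigma$, such that for $t>0$ the number $T_\sigma(t(t+a))-t$ has the sign of
$$-\prod_{i=1}^J(t-\tau_i)\prod_{i=1}^{J-1}(t-\sigma_i).$$
The same is then true of $T_\sigma(\psi(t))-t$ for all $t\ge0$, by \eqref{monotone} and because the sign is positive for $t\le t_\xi$. By Proposition \ref{ldp}, $\Phi_\sigma$ is strictly decreasing on $[\tau_i,\sigma_i]$ and strictly increasing on $[\sigma_i,\tau_{i+1}]$, and
\begin{equation}\label{maxima}
\text{all maximizers of $\Phi_\sigma$ belong to $\{\tau_1,\dots,\tau_J\}$.}
\end{equation}

\emph{The matrices.} Let $q_\sigma$ be the quantile function of $\rho_\sigma/\gamma$, and set
$$v_{ll}:=2+N^2m\int_{(l-1)/m}^{l/m}q_\sigma(u)\,du\quad(1\le l\le m),\qquad v_{ij}:=\theta\quad(i\ne j).$$
The value $\theta$ belongs to a standard Gaussian entry, and $\max_lv_{ll}=\myo(N^2)$. To realize $v_{ll}$, let $\eps:=e^{-N}/(2N)$ and consider the laws
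$$(1-\eps)\,\mathcal N(0,1)+\eps\big(p\,\mathcal N(0,1/p)+(1-p)\delta_0\big),\qquad0<p\le1 .$$
They have mean $0$ and variance $1$, and their fourth moments fill $[3,\infty)$. In the real setting we give $X_{ll}$ such a law. In the complex setting we take $X_{ll}=(Y_1+iY_2)/\sqrt2$ with i.i.d.\ $Y_1,Y_2$ of such a law. The total variation distance to the Gaussian matrix is at most $2m\eps\le e^{-N}$.

Write $\pi_{N,\sigma}$ and $\rho_{N,\sigma}$ for the resulting measures. The map $\sigma\mapsto q_\sigma$ is continuous in $L^1$, so the masses of $\pi_{N,\sigma}$ are continuous in $\sigma$. We claim that, along any subsequence,
\begin{equation}\label{stable}
\sigma^{(N)}\to\sigma\quad\text{implies}\quad\rho_{N,\sigma^{(N)}}\to\rho_\sigma .
\end{equation}
The $q_\sigma$ are monotone and uniformly bounded, whence $\frac1N\sum_l\delta_{v_{ll}/N^2}\to\rho_\sigma$. Furthermore,
$$1\le\Xi(s)\Big/\prod_l\Big(1+\frac{v_{ll}}{N^2s}\Big)\le\prod_{i\ne j}\Big(1+\frac{\theta}{N^2s}\Big)\le e^{\theta/s}.$$
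Therefore $\frac1N\sum_l\log\frac{s+\lambda_l}{1+\lambda_l}=\frac1N\log\big(s^m\Xi(s)/\Xi(1)\big)\to\Lambda_\sigma(s)$ for all $s>0$, which proves \eqref{stable}.

\emph{The weights.} If $J=1$, we are done by \eqref{maxima}, Proposition \ref{ldp} and \eqref{mix}. Let $J\ge2$. On the face $\{\sigma_i=\tau_i\}$ of $\mathcal C$ we have $\Phi_\sigma(\tau_i)<\Phi_\sigma(\tau_{i+1})$, and on the face $\{\sigma_i=\tau_{i+1}\}$ we have the reverse inequality. By \eqref{Phi}, $\Phi_\sigma(t)$ is upper semicontinuous in $(\sigma,t)$. At $t=\tau_i$ the infimum in \eqref{Phi} is attained at $s=\psi(\tau_i)$, so $\Phi_\sigma(\tau_i)$ is continuous in $\sigma$. By compactness, there are disjoint closed neighborhoods $U_i$ of the $\tau_i$ in $[0,1]$ such that
$$\sup_{U_i}\Phi_\sigma<\Phi_\sigma(\tau_{i+1})\ \text{ if }\sigma_i=\tau_i,\qquad\sup_{U_{i+1}}\Phi_\sigma<\Phi_\sigma(\tau_i)\ \text{ if }\sigma_i=\tau_{i+1}.$$
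Consider the continuous functions
$$F_{N,i}(\sigma):=c_i\,\pi_{N,\sigma}(U_{i+1})-c_{i+1}\,\pi_{N,\sigma}(U_i),\qquad1\le i<J .$$
For large $N$, $F_{N,i}$ is positive on the whole face $\{\sigma_i=\tau_i\}$ and negative on the whole opposite face. Otherwise a convergent sequence of exceptions would contradict \eqref{stable} and the large deviation principle.

By the Poincar\'e-Miranda theorem \cite{Ku}, continuous functions on a box with these boundary signs have a common zero $\sigma^{(N)}\in\mathcal C$. We use the matrix belonging to $\sigma^{(N)}$. By \eqref{stable}, \eqref{maxima} and Proposition \ref{ldp}, every weak limit of $\pi_{N,\sigma^{(N)}}$ is carried by $\{\tau_1,\dots,\tau_J\}$. By the choice of $\sigma^{(N)}$, it equals $\sum_ic_i\delta_{\tau_i}$. Now apply \eqref{mix}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{pure}]
It suffices to show that \eqref{fixed} has at most one solution, for any subsequential limit $\rho$. Suppose that $t<t'$ are two solutions, and put $s:=\psi(t)$, $s':=\psi(t')$. Then $T$ is not constant, $0<t<t'<\gamma$ and $s<s'$. By \eqref{monotone},
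\begin{equation}\label{two}
\frac{s'}s\le\frac{t'(t'+a)}{t(t+a)} .
\end{equation}
If $\max v_{ij}=o(N^2)$, this contradicts Lemma \ref{smallweights}.

In general, the Cauchy-Schwarz inequality gives
$$uT'(u)=T(u)-\int\Big(\frac u{u+\lambda}\Big)^2\rho(d\lambda)\le T(u)-\frac{T(u)^2}\gamma .$$
So $T(u)/(u(\gamma-T(u)))$ is non-increasing, and $s'/s\ge t'(\gamma-t)/(t(\gamma-t'))$. Together with \eqref{two} this yields $(t+a)(\gamma-t)\le(t'+a)(\gamma-t')$, that is, $t+t'\le2\gamma-1$. For $\gamma\le\frac12$ this is impossible.
\end{proof}

For the last proof, and for Lemma \ref{smallweights}, we introduce a random matching. Given $s>0$, put $z_e:=v_e/(N^2s)$ and choose $\MM$ with probability $\Xi(s)^{-1}\prod_{e\in\MM}z_e$. By \eqref{HL}, $|\MM|$ is distributed as a sum of independent Bernoulli variables with means $\lambda_l/(s+\lambda_l)$. Let $\chi_u$ be the indicator that the vertex $u$ is not covered by $\MM$. For the edge $e$ between row $i$ and column $j$, removing $e$ from the matching shows that
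\begin{equation}\label{edge}
\pp(e\in\MM)=z_e\,\ee\chi_i\chi_j .
\end{equation}

\begin{proof}[Proof of Theorem \ref{iff}]
Take $s=1$ and put $k_N:=\ee|\MM|=N\int\frac{\lambda}{1+\lambda}\,\rho_N(d\lambda)$. At most $|\mathcal I|+|\mathcal J|$ edges of $\MM$ meet $\mathcal I$ or $\mathcal J$, and $\pp(e\in\MM)\le z_e$ for all other edges. Hence $k_N\le D_N$. Conversely, let $\mathcal I$ and $\mathcal J$ be the rows and columns covered by $\MM$. Taking expectations and using \eqref{edge}, we get $D_N\le3k_N+1$. Thus $D_N=o(N)$ if and only if $\rho_N\to\gamma\delta_0$.

By \eqref{hJ}, the kernel in \eqref{classical} is $\KK_\gamma$. If $\rho_N\to\gamma\delta_0$, then $T\equiv\gamma$, so $\pi_N\to\delta_\gamma$ and \eqref{classical} holds. Conversely, assume \eqref{classical} and let $\rho$ be a subsequential limit of $(\rho_N)$. As the representation \eqref{mixture} is unique, $\gamma$ is a maximizer of $\Phi$. Then $T(\psi(\gamma))=\gamma$, which forces $\rho=\gamma\delta_0$.
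\end{proof}

\section{Some results on Stieltjes transforms}

In this section $\rho$ has mass $\gamma$, and $T$ is defined by \eqref{transform}. The first two lemmas compute the least mass with which the equation $T(t(t+a))=t$ can be solved at $2J-1$ given points. The lower bound uses the classical quadrature argument of Chebyshev and Markov (see \textsc{Krein} and \textsc{Nudelman} \cite{KN}).

\begin{lemma}\label{quadrature}
If $T(t(t+a))=t$ at distinct points $t_1,\dots,t_{2J-1}>0$, then
\begin{equation}\label{mass}
(J-1)a+t_1+\dots+t_{2J-1}\le\gamma .
\end{equation}
\end{lemma}

\begin{proof}
Put $s=t(t+a)$ and $s_i=t_i(t_i+a)$. Since $1,t,s,ts,s^2,\dots$ is a basis of the polynomials in $t$, we may write
$$\prod_i(t-t_i)=t\,Q(s)-P(s),$$
where $Q$ is monic of degree $J-1$ and $\deg P\le J-1$. Comparing the coefficients of $t^{2J-2}$ shows that the coefficient of $s^{J-1}$ in $P$ is the left-hand side of \eqref{mass}. By partial fractions,
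$$0\le\frac{\lambda\,Q(-\lambda)^2}{\prod_i(\lambda+s_i)}=1-\sum_i\frac{Q(s_i)^2}{\prod_{l\ne i}(s_i-s_l)}\cdot\frac{s_i}{s_i+\lambda}\qquad(0\le\lambda\le\infty).$$
Integrate with respect to $\rho$ and use $Q(s_i)T(s_i)=Q(s_i)t_i=P(s_i)$. This gives
$$\gamma\ge\sum_i\frac{P(s_i)Q(s_i)}{\prod_{l\ne i}(s_i-s_l)} .$$
By Lagrange interpolation, the sum is the coefficient of $s^{2J-2}$ in $PQ$, which is the coefficient of $s^{J-1}$ in $P$.
\end{proof}

\begin{lemma}\label{blaschke}
For all $t_1,\dots,t_{2J-1}>0$ satisfying \eqref{mass}, distinct or not, there is a measure $\rho$ of mass $\gamma$ such that $T(t(t+a))-t$ has the sign of $-\prod_i(t-t_i)$ for all $t>0$. It can be chosen weakly continuous in $(t_i)$, with support in a bounded interval which depends only on $J$.
\end{lemma}

\begin{proof}
Put $y_i:=t_i+\frac a2$. By \eqref{mass} there is $\eta\ge0$ with $\sum_iy_i+2\eta=\gamma+\frac a2$. Define
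$$B(y):=\frac{(y-\eta)^2+1}{(y+\eta)^2+1}\prod_i\frac{y-y_i}{y+y_i},\qquad H(y):=\frac{1-B(y)}{1+B(y)} .$$
We have $|B(y)|<1$ for $\operatorname{Re}y>0$ and $B(-y)=1/B(y)$. Moreover,
$$B(y)=1-2(\gamma+\tfrac a2)/y+\myo(|y|^{-2})\qquad(y\to\infty),$$
uniformly in the parameters, which all lie in $[0,1]$. So $H$ is an odd real rational function with positive real part in the right half-plane, $yH(y)\to\gamma+\frac a2$ at infinity, and the poles of $H$ are bounded in terms of $J$. The poles of such a function lie on the imaginary axis, are simple, and have positive residues. Consequently
$$yH(y)-\frac a2=\gamma-\sum_l\frac{b_l}{y^2+\zeta_l^2}$$
with $b_l>0$ and bounded $\zeta_l>0$. (The sum may be empty.)

Substitute $y=t+\frac a2$, so that $y^2=s+\frac{a^2}4$ with $s=t(t+a)$, and call the last expression $T(s)$. Then
$$T(s)-t=-\frac{2yB(y)}{1+B(y)}$$
has the required sign. In particular $T(s)>t$ for small $t>0$, whence $T(0+)\ge0$. Put $\lambda_l:=\zeta_l^2+\frac{a^2}4$. Then $T$ is the transform \eqref{transform} of the measure
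$$\rho:=T(0+)\,\delta_0+\sum_l\frac{b_l}{\lambda_l}\,\delta_{\lambda_l},$$
which has mass $\gamma$. Finally, each value $T(s)$ is continuous in $(t_i)$, and this implies the weak continuity of $\rho$.
\end{proof}

The third lemma is a further constraint on $T$ when no single weight is large. It rests on the near independence of the variables $\chi_u$, an idea familiar from the work of \textsc{Kahn} and \textsc{Kim} \cite{KK} on regular graphs.

\begin{lemma}\label{smallweights}
Suppose that $\max v_{ij}=o(N^2)$, that $\rho_N\to\rho$ along a subsequence, and that $T$ is not constant. If $0<s<s'$, $t=T(s)$ and $t'=T(s')$, then
$$\frac{s'}s\ge\frac{t'(t'+a)}{t(t+a)}\cdot\frac{\gamma-t}{\gamma-t'} .$$
\end{lemma}

\begin{proof}
Consider the random matching with parameter $s$, and put $p_u:=\ee\chi_u$. Then $p_u=\Xi_u/\Xi$, where subscripts denote deleted vertices. We need two standard facts (cf.\ \cite{HL}): for each row $i$, column $j$ and vertex $u$,
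\begin{equation}\label{facts}
\cov(\chi_i,\chi_j)\ge0,\qquad0\le\frac{d\log p_u}{d\log s}\le1 .
\end{equation}
For the first, let $\MM_1$ avoid $i$ and let $\MM_2$ avoid $j$. The component of $i$ in $\MM_1\cup\MM_2$ is a path which enters columns only along edges of $\MM_2$, so it misses $j$. Exchanging the two matchings on this path makes the second one avoid both $i$ and $j$. The exchange is injective and preserves the product of the weights, so $\Xi_i\Xi_j\le\Xi\,\Xi_{ij}$.

For the second, the derivative equals $\ee(|\MM_1|-|\MM_2|)$, where $\MM_1$ and $\MM_2$ are independent random matchings of the graph with and without $u$. Exchanging them on all components of $\MM_1\cup\MM_2$ except that of $u$ preserves their joint law. So only the component of $u$ contributes to the expectation, and there the difference is $0$ or $1$.

For an edge $e=(i,j)$ with $v_e>0$, put $P_e:=\pp(e\in\MM)$ and $Y_e:=z_ep_ip_j$. Since $\sum_i\chi_i=n-|\MM|$ and $\sum_j\chi_j=m-|\MM|$, it follows from \eqref{edge} and \eqref{facts} that
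$$\sum_e|P_e-Y_e|\le\max_ez_e\cdot\sum_{i,j}\cov(\chi_i,\chi_j)=\max_ez_e\cdot\var|\MM|=o(N).$$
Also $k:=\ee|\MM|=(\gamma-t)N+o(N)$, and therefore
\begin{equation}\label{sums}
\frac1N\sum_eY_e\to\gamma-t,\qquad\frac1N\sum_{\text{rows}}p_i\to t+a,\qquad\frac1N\sum_{\text{columns}}p_j\to t .
\end{equation}
Use primes for the same quantities at $s'$. By \eqref{facts}, the numbers
$$\log\frac{Y_e}{Y_e'}=\log\frac{s'}s+\log\frac{p_i}{p_i'}+\log\frac{p_j}{p_j'}$$
are uniformly bounded. Multiply by $P_e-P_e'$, sum over $e$, and use $\sum_{e\ni u}P_e=1-p_u$. The result is
$$(k-k')\log\frac{s'}s=\sum_e(Y_e-Y_e')\log\frac{Y_e}{Y_e'}+\sum_u(p_u'-p_u)\log\frac{p_u'}{p_u}+o(N).$$
The function $(b,b')\mapsto(b-b')\log(b/b')$ is convex and homogeneous of degree one, hence subadditive. Apply this separately to the edges, the rows and the columns. By \eqref{sums},
$$(t'-t)\log\frac{s'}s\ge(t'-t)\Big(\log\frac{\gamma-t}{\gamma-t'}+\log\frac{t'+a}{t+a}+\log\frac{t'}t\Big).\qedhere$$
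\end{proof}

\section{Some asymptotics for Laguerre functions}

It remains to prove Proposition \ref{terms}. Asymptotics of this kind are classical away from the turning point $t_\xi$. As we need them uniformly in the degree, we give a direct derivation. All degrees in this section are at most $(t_\xi+1)N$, and $c,C$ denote positive constants independent of $N$ and of the degree.

Put $\beta_j:=\sqrt{j(j+\alpha)}$. The differential equation and the recurrence relations of the Laguerre polynomials \cite[Section 5.1]{Sz} read
\begin{gather}
(x\phi_j')'+\Big(j+\frac12-\frac{(x-\alpha)^2}{4x}\Big)\phi_j=0,\label{ode}\\
\beta_{j+1}\phi_{j+1}=\Big(\frac{x-\alpha}2-j-1\Big)\phi_j-x\phi_j' .\label{raise}
\end{gather}
Let $S_j(x,y):=\sum_{i\le j}\phi_i(x)\phi_i(y)$. Inserting \eqref{raise} into the Christoffel-Darboux formula and then using \eqref{ode}, we find
\begin{align}
S_j(x,y)&=\frac12\phi_j(x)\phi_j(y)+\frac{\phi_j(x)\,y\phi_j'(y)-x\phi_j'(x)\,\phi_j(y)}{x-y},\label{cd}\\
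S_j(x,x)&=x\phi_j'(x)^2+\Big(j+1-\frac{(x-\alpha)^2}{4x}\Big)\phi_j(x)^2,\label{diag}\\
\frac{d}{dx}\big(xS_j(x,x)\big)&=x\phi_j(x)\phi_j'(x)+\Big(j+1-\frac{x-\alpha}2\Big)\phi_j(x)^2 .\label{deriv}
\end{align}

\begin{lemma}\label{laguerre}
Let $j/N\to t$, possibly along a subsequence.

\textup{(a)} $S_j(x_0+\mu,x_0+\nu)$ tends to $\dfrac{\sin\omega(t)(\mu-\nu)}{\pi(\mu-\nu)}$ if $t>t_\xi$, and to $0$ if $t\le t_\xi$.

\textup{(b)} If $t<t_\xi$, then $\phi_j(x_0)\ne0$ for large $N$, and
$$\frac{\phi_j(x_0+\mu)}{\phi_j(x_0)}\to e^{\kappa(t)\mu},\qquad\frac{\beta_{j+1}^2\,\phi_{j+1}(x_0)^2}{N^2\,\phi_j(x_0)^2}\to\psi(t).$$
\end{lemma}

\begin{proof}
Consider the functions $\mu\mapsto\phi_j(x_0+\mu)/(\phi_j(x_0)^2+\phi_j'(x_0)^2)^{1/2}$. By \eqref{ode}, every subsequence has a further subsequence which converges locally in $C^1$ to a non-zero solution $u$ of
$$u''+\xi^{-1}(t-t_\xi)\,u=0 .$$

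(a) Let $t>t_\xi$ and $\omega=\omega(t)$. Then $u$ is a multiple of $\cos(\omega\mu+\varphi)$ for some $\varphi$. Whatever the value of $\varphi$, \eqref{cd} and \eqref{diag} give
$$\frac{S_j(x_0+\mu,x_0+\nu)}{S_j(x_0,x_0)}\to\frac{\sin\omega(\mu-\nu)}{\omega(\mu-\nu)} .$$
For $x/N$ in a small neighborhood of $\xi$, \eqref{diag} shows that $S_j(x,x)\ge cN(\phi_j(x)^2+\phi_j'(x)^2)$. By \eqref{deriv}, the functions $\eta\mapsto\log S_j(N\eta,N\eta)$ are therefore uniformly Lipschitz near $\xi$. Now $S_j(x,x)$ is the mean eigenvalue density of $G^*G$ for a complex standard Gaussian matrix $G$ of size $(j+1+\alpha)\times(j+1)$. By the Mar\v{c}enko-Pastur theorem \cite{MP}, the measures $S_j(N\eta,N\eta)\,d\eta$ converge weakly to
$$(2\pi\eta)^{-1}\big(4t\eta-(\eta-a)^2\big)_+^{1/2}\,d\eta .$$
Together with the Lipschitz bound, this gives $S_j(x_0,x_0)\to\omega/\pi$. The case $t\le t_\xi$ follows from the monotonicity of $S_j(x,x)$ in $j$ and the Cauchy-Schwarz inequality.

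(b) Suppose that $\xi>a$. For some $\delta>0$, the bracket in \eqref{ode} is negative on $[x_0-\delta N,\infty)$. There $x\phi_j\phi_j'$ is non-decreasing, and it tends to $0$ at infinity. Hence $uu'\le0$ on $\mathbb R$, which forces $u$ to be a multiple of $e^{\kappa(t)\mu}$. For $\xi<a$, the same argument on $(0,x_0+\delta N]$ gives $uu'\ge0$ and the same conclusion. This proves the first limit, as well as $\phi_j'(x_0)/\phi_j(x_0)\to\kappa(t)$. The second limit follows from \eqref{raise}, since $|\frac12(\xi-a)-t-\xi\kappa(t)|=A(t)+r(t)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{terms}]
Omitted arguments are equal to $x_0$, and $N$ is large. By Lemma \ref{laguerre}(b), \eqref{monotone} and compactness, for every $\eps>0$ there is $q_\eps>1$ such that
\begin{equation}\label{growth}
\phi_{j+1}^2\ge q_\eps\,\phi_j^2>0\qquad(0\le j\le(t_\xi-\eps)N).
\end{equation}
In this range, therefore, $\phi_j^2\le S_j\le C_\eps\phi_j^2$. Put $\delta_j:=|j/N-t_\xi|+|\alpha/N-a|+1/N$. By \eqref{diag},
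\begin{equation}\label{prime}
(\phi_j')^2\le C\,(S_j/N+\delta_j\phi_j^2).
\end{equation}
Hence, by \eqref{raise},
\begin{equation}\label{step}
S_j\le S_{j+1}\le CS_j\qquad(j\ge t_\xi N/4).
\end{equation}
By \eqref{dr} we have $K_\ell\ge\phi_\ell^2$ and $K_\ell\ge cS_{\ell-2}$. Using the first bound for $\ell\le t_\xi N/2$ and the second one otherwise, we obtain
\begin{equation}\label{compare}
0<cS_\ell\le K_\ell\le CNS_\ell\qquad(0\le\ell\le N).
\end{equation}
In particular $W_\ell>0$. Since $V(t)$ and $\KK_t$ are continuous in $t$, it suffices to prove \eqref{shape} and \eqref{size} along subsequences with $\ell/N\to t$.

\medskip
We have $W_\ell/W_0=(K_\ell/K_0)\prod_{j=1}^{\ell}(\beta_j/N)^2$ and, by Stirling's formula,
$$\frac1N\sum_{j=1}^\ell\log(\beta_j/N)^2\to\int_0^t\log(u(u+a))\,du .$$
In view of \eqref{compare}, the claim \eqref{size} is thus equivalent to
$$\frac1N\log\frac{S_\ell}{S_0}\to\int_0^{\min(t,t_\xi)}\log\frac{\psi(u)}{u(u+a)}\,du .$$
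For $t<t_\xi$ we may replace $S_\ell$ with $\phi_\ell^2$ and multiply the ratios in Lemma \ref{laguerre}(b). The case $t\ge t_\xi$ follows from this on letting $\eps\to0$. Indeed, $\log S_j$ varies by at most $C\eps N$ on $|j/N-t_\xi|\le\eps$ by \eqref{step}, and it stays bounded for $j/N\ge t_\xi+\eps$ by Lemma \ref{laguerre}(a).

\medskip
To prove \eqref{shape}, we distinguish three cases.

\emph{The case $t<t_\xi$.} By \eqref{growth} and \eqref{dr}, the probability weights $d_{\ell-j}\phi_j^2/K_\ell$ decay exponentially in $\ell-j$. By Lemma \ref{laguerre}(b), $\phi_j(x_0+\mu)/\phi_j=e^{\kappa(j/N)\mu}+o(1)$ uniformly in $j\le\ell$. So the ratio in \eqref{shape} tends to $e^{\kappa(t)(\mu+\nu)}$.

\emph{The case $t>t_\xi$.} Put $x=x_0+\mu$, $y=x_0+\nu$, $\omega=\omega(t)$ and $d_{-1}=0$. Summation by parts gives
$$K_\ell(x,y)=\sum_{r=0}^\ell(d_r-d_{r-1})\,S_{\ell-r}(x,y),$$
where $S_{\ell-r}(x,y)^2\le S_\ell(x,x)S_\ell(y,y)\le C$. For $\theta=1$ we have $d_r-d_{r-1}=(-1)^r/r!$. By Lemma \ref{laguerre}(a) and dominated convergence,
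$$K_\ell(x,y)\to\frac{\omega}{e\pi}\,\sine(\omega(\mu-\nu)).$$
For $\theta=2$ we have $d_r-d_{r-1}\to e^{-2}$, and in the same way
$$\frac{K_\ell(x,y)}N\to e^{-2}\int_{t_\xi}^t\frac{\sin\omega(u)(\mu-\nu)}{\pi(\mu-\nu)}\,du=\frac{2\xi\omega^3}{3\pi e^2}\,\sine(\omega(\mu-\nu)).$$

\emph{The case $t=t_\xi$.} By \eqref{ode}, Gronwall's inequality and \eqref{prime}, for fixed $\mu$,
$$\big(\phi_j(x_0+\mu)-\phi_j\big)^2\le C\big((\phi_j')^2+\delta_j^2\phi_j^2\big)\le C\,(S_j/N+\delta_j\phi_j^2).$$
By \eqref{dr}, $\sum_{j\le\ell}d_{\ell-j}S_j\le C\sum_{j\le\ell}(\ell-j+1)^\theta\phi_j^2$. Hence
$$\sum_{j\le\ell}d_{\ell-j}\big(\phi_j(x_0+\mu)-\phi_j\big)^2\le C\sum_{j\le\ell}(\ell-j+1)^{\theta-1}\phi_j^2\,\big(|j/N-t_\xi|+o(1)\big).$$
The terms with $j\ge(t_\xi-\eps)N$ contribute at most $C(\eps+o(1))(K_\ell+\phi_{\ell-1}^2)$, and $\phi_{\ell-1}^2\le CK_\ell$ by \eqref{compare}. The other terms are exponentially small compared with $K_\ell$, by \eqref{compare} and by \eqref{growth} applied with $\eps/2$. So the left-hand side is $o(K_\ell)$. The same holds with $\nu$ in place of $\mu$. By the Cauchy-Schwarz inequality, the ratio in \eqref{shape} tends to $1=\KK_{t_\xi}(\mu,\nu)$.
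\end{proof}

\end{document}
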